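# The smallest convergent restart of GMRES for normal matrices with random eigenvalues

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how large the restart $s$ must be for GMRES($s$) to converge for every complex initial residual, when the matrix is normal of order $n$ and its eigenvalues are independent random points. Their density is assumed to be Riemann integrable, of bounded support, and constant on each ellipse of a concentric homothetic family. Let $\tau$ be the probability that an eigenvalue lies outside the ellipse through the origin. We prove that the smallest convergent restart, divided by $n$, tends to $\tau/4$ in probability. Full GMRES needs, in the worst case, $\tau n+o(n)$ steps to reduce the residual by any fixed factor. If $s/n$ tends to a value strictly between $\tau/4$ and $\tau$, then with probability tending to one GMRES($s$) converges, but its worst-case factor per cycle is exponentially close to one.

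KEY WORDS: restarted GMRES; stagnation; normal matrices; random eigenvalues; logarithmic potential

## 1. INTRODUCTION

Let the non-singular system

$$Ax=b \tag{1.1}$$

with $A\in\mathbb C^{n\times n}$ be solved by the GMRES method [1], restarted after every $s$ steps. One cycle replaces the residual $r_0$ by the shortest vector $r_s=p(A)r_0$ with $\deg p\le s$ and $p(0)=1$. We call GMRES($s$) *convergent* if the residuals tend to zero for every $r_0\in\mathbb C^n$.

Zítko [2] proved that GMRES($s$) is convergent if the equations $z^HA^jz=0$, $j=1,\dots,s$, have no solution on the unit sphere. This condition is also necessary, because a cycle leaves such a solution unchanged. For a normal matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ he rewrote the equations as

$$\alpha_i\ge0,\qquad \sum_{i=1}^n\alpha_i=1,\qquad \sum_{i=1}^n\alpha_i\lambda_i^j=0\quad(j=1,\dots,s). \tag{1.2}$$

He also showed that the restart $j$ suffices if the spectrum lies in a certain union of $j$ sectors, which fills half of the plane. Related criteria are given in References [3, 4]. They do not tell us how large the restart must be when the eigenvalues fill a region around the origin.

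Our question is therefore the following. *If the $\lambda_i$ are independent random points, what is the least integer $s_n$ for which (1.2) has no solution?*

System (1.2) says that the origin of $\mathbb R^{2s}$ lies in the convex hull of the vectors $(\lambda_i,\dots,\lambda_i^s)$. For centrally symmetric random vectors, Wendel's formula [5] places the transition at $n=4s$. Our vectors are not symmetric, and Wendel's value is then only a one-sided bound (Wagner and Welzl [6]; see [7, Theorem 8] for singular laws). It gives $s_n\le n/4+O(\sqrt n)$ in probability for every density.

In the other direction, Hayakawa, Lyons and Oberhauser [7] show that $6s/\delta$ points make (1.2) solvable with high probability, where $\delta$ is the least probability of a closed half-space through the origin. For the uniform law on a disc centred at zero, the area theorem of Nazarov, Polterovich and Sodin [8] gives $\delta\ge\mathrm{const}/\log s$. Hence $s_n\ge \mathrm{const}\cdot n/\log n$. A logarithmic factor also appears in recent sufficient conditions for positive quadrature on random nodes [9]. To our knowledge, these are the best bounds for $s_n$ that follow from earlier work. Full GMRES with spectra filling discs is studied in References [10, 11].

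We determine $s_n$ asymptotically for a class of laws. Let $|\cdot|_*$ be a norm on $\mathbb C=\mathbb R^2$ induced by an inner product, and let $c\in\mathbb C$. We call a probability law $\mu$ *elliptical* if it has a density

$$\rho(z)=f(|z-c|_*)$$

with $f$ a bounded Borel function of bounded support. We put

$$E(\varrho)=\{z:|z-c|_*\le\varrho\},\qquad \tau=\mu\big(\mathbb C\setminus E(|c|_*)\big). \tag{1.3}$$

If $f$ is Riemann integrable, we prove that $s_n/n\to\tau/4$ in probability. For the centred disc this removes the logarithm and identifies the constant. For $\tau<1$ it also improves the upper bound.

Section 2 contains two estimates for polynomials whose real part is non-negative at the eigenvalues. The main theorem is proved in Section 3. In Section 4 we locate the second threshold $\tau n$ and comment on non-normal matrices.

We use the following notation.

- $\lambda_1,\lambda_2,\dots$ are independent, with a law $\mu$ that has bounded support and a bounded density $\rho$.
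- $B(z,R)$ is an open disc, and $|S|$ is the area of a set $S$.
- $\nu_v=\Delta v/2\pi$ is the Riesz measure of a subharmonic function $v$.
- A polynomial $q\not\equiv0$ is *$n$-admissible* if $\operatorname{Re}q(\lambda_i)\ge0$ for all $i\le n$.
- $\mathcal H_{n,s}$ is the set of points $x$ such that $\operatorname{Re}q(x)\ge0$ for every $n$-admissible $q$ of degree at most $s$.

By the separation theorem, (1.2) is solvable if and only if $0\in\mathcal H_{n,s}$. Arithmetic is exact throughout.

## 2. ESTIMATES FOR ADMISSIBLE POLYNOMIALS

We use three known facts.

**(P1)** [12, Theorems 3.2.12 and 3.2.13] Consider a sequence of subharmonic functions on a domain which is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. It has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. If $v_n\to v$ in this sense, then $\nabla v_n\to\nabla v$ in $L^1_{\rm loc}$, and
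$$\limsup\max_K(v_n-g)\le\max_K(v-g)$$
for compact $K$ and continuous $g$. Consequently the maxima over closed discs converge.

**(P2)** [13, Theorem 1.1] If $v$ is subharmonic, the absolutely continuous part of $\nu_v$ vanishes almost everywhere on $\{\nabla v=0\}$ and on each level set of $v$.

**(P3)** [14] Let a class of sets have Vapnik–Chervonenkis dimension $O(D)$, where $1\le D\le n$. With probability at least $1-n^{-3}$, each member containing none of $\lambda_1,\dots,\lambda_n$ has $\mu$-measure $O\big((D/n)\log(en/D)\big)$.

Fix a closed disc $\Omega$ containing the support of $\mu$. Let $q_n\not\equiv0$ be polynomials of degree at most $\alpha n$, scaled by positive factors so that $\max_\Omega|q_n|=1$. By a *limit* of $(q_n)$ we mean the $L^1_{\rm loc}(\mathbb C)$ limit $v$ of a subsequence of $n^{-1}\log|q_n|$. Limits exist by (P1). Bernstein's growth inequality and the formula for $q_n'/q_n$ give

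$$v(z)\le\alpha\log^+|z|+O(1),\qquad \nu_v(\mathbb C)\le\alpha,\qquad \nabla v(z)=\int\nabla_z\log|z-a|\,d\nu_v(a). \tag{2.1}$$

The idea of measuring the sign of a harmonic function through the gradient of an argument comes from Reference [8]. We need an asymptotic form of it.

**Lemma 2.1.** *Let $F_n\not\equiv0$ be meromorphic on a domain, let $m_n\to\infty$, and let $m_n^{-1}\nabla\log|F_n|\to Y$ in $L^1_{\rm loc}$. For each integer $k\ne0$, the functions $(F_n/|F_n|)^k$ tend weak-$*$ to zero on $\{Y\ne0\}$. Thus $\arg F_n$ is asymptotically uniformly distributed on every bounded measurable subset of $\{Y\neq0\}$.*

*Proof*

The function $\omega_n=(F_n/|F_n|)^k$ is bounded and belongs to $W^{1,1}_{\rm loc}$. By the Cauchy–Riemann equations,
$$m_n^{-1}\nabla\omega_n=\mathbf i k\,\omega_n\,\big(m_n^{-1}\nabla\log|F_n|\big)^\perp .$$
The left-hand side tends to zero as a distribution. Hence every weak-$*$ limit $\omega$ satisfies $\omega Y=0$. The last assertion is Weyl's criterion. ∎

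The next lemma is a version of the relation between risk and complexity due to Garatti and Campi [15]. Similar counting is used in References [6, 7].

**Lemma 2.2.** *Let $\ell(y,z)$ be affine in $y\in\mathbb R^d$ and Borel in $z$. Minimize a fixed convex function over a fixed closed convex set, subject to $\ell(y,\lambda_i)\ge0$ for $i\le n$. If the minimizer $y$ exists and is unique, let $k$ be the number of $i$ with $\ell(y,\lambda_i)=0$, and let $V=\mu\{z:\ell(y,z)\le0\}$. For $0<\varepsilon<1$,*

$$\mathbb P\big(y\text{ exists, is unique, and }|V-k/n|\ge\varepsilon\big)\le2(1-\varepsilon/2)^{\lfloor\varepsilon n/2\rfloor}.$$

*Proof*

By convexity, adding or removing constraints that hold strictly at $y$ does not affect whether $y$ is the unique minimizer. Let $\pi_k$ be the law of $V$ for the problem with $k$ constraints, restricted to the event that the minimizer is unique and all $k$ constraints are active. With $j\ge k$ constraints, the probability of a unique minimizer with exactly $k$ active constraints and $V\in I$ is
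$$\int_I a_{j,k}\,d\pi_k,\qquad a_{j,k}(x)=\binom jk(1-x)^{j-k}.$$
Therefore $\sum_{k\le j}\int a_{j,k}\,d\pi_k\le1$ for every $j$. Moreover $(1-k/j)\,a_{j,k}=(1-x)\,a_{j-1,k}$ for $j>k$.

Put $m=\lfloor\varepsilon n/2\rfloor$. If $x\ge k/n+\varepsilon$, then $k\le n-m$, and $1-x\le(1-\varepsilon/2)(1-k/j)$ for $n-m<j\le n$. Hence $a_{n,k}(x)\le(1-\varepsilon/2)^ma_{n-m,k}(x)$.

If $x\le k/n-\varepsilon$, then $1-k/j\le(1-\varepsilon/2)(1-x)$ for $n<j\le n+m$. Hence $a_{n,k}(x)\le(1-\varepsilon/2)^ma_{n+m,k}(x)$. It remains to integrate and sum over $k$. ∎

To bound $k$ we use general position. Let a fixed space of real-analytic functions on a domain have dimension at most $d+1$. Almost surely, no non-zero member vanishes at more than $d$ of the $\lambda_i$. Indeed, each successive point in the domain almost surely lowers the dimension of the subspace vanishing at the preceding points, as long as that subspace is non-zero.

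The first estimate says that, wherever the modulus of an admissible polynomial varies exponentially, it has asymptotically at least one zero for every four eigenvalues.

**Theorem 2.1.** *Almost surely the following holds. If $q_n$ is $n$-admissible for infinitely many $n$, and $n^{-1}\log|q_n|\to v$ in $L^1_{\rm loc}(\mathbb C)$ along these $n$, then*

$$\nu_v\ge\tfrac14\mu\quad\text{on }\{\nabla v\ne0\}. \tag{2.2}$$

*Proof*

(i) *A countable family of convex problems.* Choose positive rationals $h,a,\beta,\kappa,\varepsilon$, a point $z_0\in\mathbb Q[\mathbf i]$, and a non-constant polynomial $G$ over $\mathbb Q[\mathbf i]$. Put
$$\zeta=(z-z_0)/h,\qquad m=nh^2,\qquad D=\lceil\beta m\rceil.$$
Let $\xi_1,\dots,\xi_J$ be the points of $\varepsilon\mathbb Z[\mathbf i]$ with $|\xi_j|\le1-3\varepsilon$. Choose integers $0\le k_j<D$ and numbers $\omega_j\in\{\pm1,\pm\mathbf i\}$.

On polynomials $P(\zeta)$ of degree less than $D$ we impose the conditions

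$$|P(\zeta)|\le e^{m(a|\zeta|^2+2\varepsilon)}\quad(|\zeta|\le1), \tag{2.3}$$

$$\operatorname{Re}\big(\omega_j\varepsilon^{k_j}P^{(k_j)}(\xi_j)/k_j!\big)\ge e^{m(a|\xi_j|^2-2\varepsilon)}\quad(j\le J), \tag{2.4}$$

$$\ell(P,\lambda_i)\ge0\quad(i\le n). \tag{2.5}$$

Here $\ell=1$ for $|\zeta|\ge1$, and
$$\ell(P,z)=\operatorname{Re}\big(e^{mG(\zeta)}P(\zeta)\big)+|e^{mG(\zeta)}|\,e^{m(a|\zeta|^2-\kappa)}\qquad\text{for }|\zeta|<1.$$
The second term is not harmonic, so $\ell(P,\cdot)$ does not vanish identically on this disc. By general position, at most $2D$ of the constraints (2.5) are active.

We apply Lemma 2.2 to the solution with the least Euclidean coefficient norm. There are only $(4D)^J$ choices of $(k_j,\omega_j)$. By the Borel–Cantelli lemma, the following holds almost surely for all rational data. If (2.3)–(2.5) are solvable for infinitely many $n$, with $(k_j,\omega_j)$ depending on $n$, then they have solutions $P_n$ with

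$$\limsup\mu\{\ell(P_n,\cdot)\le0\}\le2\beta h^2. \tag{2.6}$$

(ii) *Choice of the data.* Suppose that (2.2) fails. By Lebesgue's differentiation theorem, there is a Lebesgue point $z_*$ of $\rho$ and of $\nabla v$ such that $\nabla v(z_*)\ne0$ and
$$|\nu_v-\sigma_*\,\mathrm{area}|\big(B(z_*,h)\big)=o(h^2)\qquad\text{with }0\le\sigma_*<\rho(z_*)/4.$$
Put $a_*=\pi\sigma_*/2$. Choose a rational $\beta$ and a number $R\in(1,2)$ with
$$2a_*R^2<\beta<\pi\rho(z_*)/4 .$$
The function $\beta\log x-a_*x^2$ is strictly increasing on $(0,R]$. So we can choose a rational $\kappa>0$ with
$$3\kappa<\beta\log R-a_*(R^2-1).$$
Let $\varepsilon<\kappa/(1+\beta)$ be a small positive rational.

In the variable $\zeta=(z-z_*)/h$, the Riesz decomposition on $|\zeta|<3$ reads
$$h^{-2}v=a_*|\zeta|^2+\operatorname{Re}G_h+e_h.$$
Here $G_h$ is holomorphic, and $e_h$ is the potential of a signed measure of total variation $o(1)$. Thus $e_h$ and $\nabla e_h$ tend to zero in $L^1$ as $h\to0$. It follows that $h\nabla\operatorname{Re}G_h\to\nabla v(z_*)$ in $L^1$, and hence uniformly on $|\zeta|\le1$.

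We take $h$ small and approximate $z_*,a_*,G_h$ by rational data $z_0,a,G$, keeping the strict inequalities above. By (P1), we can arrange that the subharmonic function $u=h^{-2}v-\operatorname{Re}G$ satisfies
$$u<a|\zeta|^2+\varepsilon\quad(|\zeta|\le2),\qquad \max_{|\zeta-\xi_j|\le\varepsilon}u>a|\xi_j|^2-\varepsilon\quad(j\le J).$$
We can also arrange that $|G'|>1/\varepsilon$ on the unit disc, and that the integral of $|\rho-\rho(z_*)|$ over it, in the variable $\zeta$, is at most $\varepsilon$.

(iii) *Solvability.* Put $F_n=q_ne^{-mG}$, so that $m^{-1}\log|F_n|\to u$. Let $T_n$ be the Taylor polynomial of $F_n$ at $\zeta=0$ of degree less than $D$. For $|\zeta|\le1$ and large $n$, (P1) and Cauchy's estimates give
$$|F_n-T_n|\le\frac R{R-1}\,e^{m(aR^2+\varepsilon)}\Big(\frac{|\zeta|}R\Big)^{\beta m}\le e^{m(a|\zeta|^2-\kappa)}.$$
In the last step we used $\beta\log|\zeta|\le a|\zeta|^2-a$. Thus $T_n$ satisfies (2.3) and (2.5).

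Since $(1+2a)\varepsilon<\kappa$, we also have
$$\max_{|\zeta-\xi_j|\le\varepsilon}|T_n|\ge\tfrac12e^{m(a|\xi_j|^2-\varepsilon)}$$
for large $n$. One of the $D$ Taylor terms of $T_n$ at $\xi_j$ contributes at least the fraction $1/D$ of this maximum. Hence (2.4) holds for suitable $k_j,\omega_j$.

(iv) *Contradiction.* Take $P_n$ as in (2.6). Along a subsequence, $m^{-1}\log|P_n|\to w$ on the unit disc. By (2.3), $w\le a|\zeta|^2+2\varepsilon$. By (2.4), Cauchy's estimate and (P1), there are points $\zeta_j$ with $|\zeta_j-\xi_j|\le\varepsilon$ and $w(\zeta_j)\ge a|\xi_j|^2-2\varepsilon$.

The mean value inequality shows that the non-negative function $a|\zeta|^2+2\varepsilon-w$ has mean $O(\varepsilon)$ over each disc $B(\zeta_j,2\varepsilon)$. These $O(\varepsilon^{-2})$ discs cover $B(0,1-4\varepsilon)$. The degree bound also gives $\int_{|\zeta|<1}|\nabla w|\le2\pi\beta$.

Consequently there is a subset $S$ of the unit disc, of area $\pi-O(\varepsilon)$, on which
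$$w>a|\zeta|^2-\kappa\qquad\text{and}\qquad\nabla(w+\operatorname{Re}G)\ne0 .$$
The implied constants depend only on $\beta$ and $\kappa$. On $S$, the ratio of the second term of $\ell$ to $|e^{mG}P_n|$ tends to zero in measure. By Lemma 2.1, the argument of $e^{mG}P_n$ is asymptotically uniform there. Therefore
$$\liminf\mu\{\ell(P_n,\cdot)\le0\}\ge\tfrac12h^2\big(\pi\rho(z_*)-O(\varepsilon)\big).$$
For small $\varepsilon$ this contradicts (2.6), because $2\beta<\pi\rho(z_*)/2$. ∎

Theorem 2.1 gives no information if $v$ is constant. The second estimate excludes this case near a zero of the polynomial.

**Theorem 2.2.** *Given $R,\rho_0>0$, there is $\eta>0$ such that almost surely the following holds for all large $n$. Suppose that $\rho\ge\rho_0$ on $B(z_0,R)$, that $q$ is $n$-admissible, and that $q(z_0)=0$. Then $M(h)=\max_{|z-z_0|\le h}|q(z)|$ satisfies*

$$M(2R)\ge e^{\eta n}M(R). \tag{2.7}$$

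*Proof*

Let $F$ be a polynomial with $F(0)=0$ and $M_F(1)=1$, where $M_F(h)=\max_{|\zeta|\le h}|F|$. Put $N=\log M_F(2)$. By Schwarz's lemma, $N\ge\log2$. We claim that there is an absolute constant $\theta>0$ such that

$$\big|\{|\zeta|<1:\operatorname{Re}F<-e^{-N/\theta}\}\big|\le\theta\quad\Longrightarrow\quad M_F(\tfrac12)\le e^{N/64}M_F(\tfrac14). \tag{2.8}$$

Otherwise there are counterexamples $F_k$ with $\theta_k\to0$. Suppose that $N_k$ has a bounded subsequence. Montel's theorem then gives a non-constant holomorphic limit which vanishes at zero and has non-negative real part in the unit disc. This is impossible, so $N_k\to\infty$.

Along a subsequence, $N_k^{-1}\log|F_k|\to v$ on $B(0,2)$. Then $e^{-N_k/\theta_k}/|F_k|\to0$ in measure on the unit disc. Lemma 2.1 and the hypothesis of (2.8) force $\nabla v=0$ almost everywhere there, so $v$ is constant there. By (P1), $\log\big(M_{F_k}(\frac12)/M_{F_k}(\frac14)\big)=o(N_k)$, a contradiction. This proves the claim.

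Next consider the sets $B\cap\{\operatorname{Re}P<0\}$, where $B$ is a disc and $\deg P\le D$. They form a class of Vapnik–Chervonenkis dimension $O(D)$. By (P3) and the Borel–Cantelli lemma, almost surely for all large $n$ and all $1\le D\le n$, every such set containing none of $\lambda_1,\dots,\lambda_n$ satisfies

$$\mu\big(B\cap\{\operatorname{Re}P<0\}\big)\le C_0(D/n)^{2/3}. \tag{2.9}$$

Put $h_j=4^{-j}R$ and $N_j=\log\big(M(2h_j)/M(h_j)\big)$. Suppose that $N_j\le64^{-j}\eta n$, and let $F(\zeta)=q(z_0+h_j\zeta)/M(h_j)$. The Taylor polynomial $T$ of $F$ of degree $D$ has error at most $\delta=2^{-D}e^{N_j}$ on the unit disc. Since $N_j\ge\log 2$, we can choose $1\le D\le C_1N_j$, with $C_1$ absolute, so that $2\delta\le e^{-N_j/\theta}$.

The real part of $T+\delta$ is non-negative at the eigenvalues in this disc. It is negative wherever $\operatorname{Re}F<-e^{-N_j/\theta}$. By (2.9), the area in (2.8) is at most
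$$\frac{C_0(C_1\eta\,64^{-j})^{2/3}}{\rho_0h_j^2}=\frac{C_0(C_1\eta)^{2/3}}{\rho_0R^2}.$$
Choose $\eta\le1/C_1$ so small that this is at most $\theta$. Then $N_{j+1}\le N_j/64$.

If (2.7) failed, induction would give $N_j\to0$, contrary to $N_j\ge\log2$. ∎

## 3. DETERMINATION OF THE SMALLEST RESTART

From now on $\mu$ is elliptical. For $0<t<1$ choose $\varrho_t$ with $\mu(\mathbb C\setminus E(\varrho_t))=t$. Let $\mu_t$ be the restriction of $\mu$ to $\mathbb C\setminus E(\varrho_t)$, and put
$$U_t(z)=\int\big(\log|z-a|-\log|c-a|\big)\,d\mu_t(a).$$
This function is continuously differentiable.

Conditionally on $|\lambda_1-c|_*=\varrho$, the point $\lambda_1$ is an affine image of a uniform point on a circle. By the Joukowski map, its law is the equilibrium measure of $E(\varrho)$. Therefore

$$U_t=\int_{\varrho>\varrho_t}g_\varrho\,d\pi(\varrho), \tag{3.1}$$

where $\pi$ is the law of $|\lambda_1-c|_*$, and $g_\varrho$ is the Green function of $\mathbb C\setminus E(\varrho)$ with pole at infinity, extended by zero.

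Outside $E(\varrho)$, the function $(z-c)\cdot\nabla g_\varrho$ is harmonic, non-negative on the boundary and equal to one at infinity. Hence it is positive. In particular,

$$U_t\ge0,\qquad U_t=0\ \text{ on }E(\varrho_t),\qquad (z-c)\cdot\nabla U_t\ge0. \tag{3.2}$$

We begin with the lower bound. Let $f$ be Riemann integrable and let $0<t<\tau$. Choose $t'\in(t,\tau)$. Since $f$ is continuous almost everywhere, it is positive and continuous at some $\varrho'\in(|c|_*,\varrho_{t'})$. Hence there are $R,\rho_0>0$ such that

$$\rho\ge\rho_0\text{ on }B(z_0,R),\qquad B(z_0,3R)\subset E(\varrho_{t'})\qquad\text{for all }z_0\in\partial E(\varrho'). \tag{3.3}$$

**Lemma 3.1.** *If $f$ is Riemann integrable, then $\liminf s_n/n\ge\tau/4$ almost surely.*

*Proof*

Suppose that $s_n\le tn/4$ infinitely often, where $0<t<\tau$. For these $n$ there is an $n$-admissible $q_n$ of degree at most $tn/4$ with $\operatorname{Re}q_n(0)<0$. By the minimum principle, $\operatorname{Re}q_n(z_n)<0$ at some $z_n\in\partial E(\varrho')$. The polynomial $q_n-q_n(z_n)$ is again $n$-admissible. Let $v$ be a limit of these polynomials along a subsequence on which $z_n$ converges.

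Theorem 2.2, (3.3) and (P1) show that $v$ is not constant in the interior of $E(\varrho_{t'})$. Hence
$$\max_{\partial E(\varrho')}v<\max_{\partial E(\varrho_{t'})}v .$$
Put $W=\frac14U_{t'}+\varepsilon\log|z-c|$ and $u=v-W$. For small $\varepsilon>0$ the same strict inequality holds for $u$. By (2.1), $u\to-\infty$ at infinity. So on the domain $\Gamma$ between $\partial E(\varrho')$ and a large circle we have

$$\sup_\Gamma u>\max_{\partial\Gamma}u. \tag{3.4}$$

Theorem 2.1 gives $\Delta u\ge-g$ in $\Gamma$, where $g=\frac\pi2\rho\,\mathbf 1_{\{\nabla v=0\}}$. By (3.2), $|\nabla W|$ is bounded away from zero on $\Gamma$. Since $\nabla u=-\nabla W$ wherever $\nabla v=0$, we obtain $g\le C|\nabla u|$.

Conditions imposed only where the gradient is non-zero were studied in Reference [16]. Here the argument for the weak maximum principle [17, Theorem 8.1] suffices. Let $k$ lie strictly between the two sides of (3.4), and put $\psi=(u-k)^+$. For a sufficiently fine mollification $u_\delta$, the function $(u_\delta-k)^+$ has compact support in $\Gamma$, because $u$ is upper semicontinuous. We test the mollified inequality with it and let $\delta\to0$. This gives $\psi\in W_0^{1,2}(\Gamma)$ and
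$$\int|\nabla\psi|^2\le\int g\psi\le C\int\psi|\nabla\psi|.$$
The inequalities of Hölder and Sobolev yield
$$\|\nabla\psi\|_2\le C'\,\big|\{u>k,\ \nabla u\ne0\}\big|^{1/4}\,\|\nabla\psi\|_2 ,$$
with $C'$ independent of $k$. By the mean value inequality for $v$, the set $\{u>k\}$ has positive area, so $\nabla\psi\not\equiv0$. But the area in the last display tends to zero as $k\uparrow\sup_\Gamma u$, because $\nabla u=0$ almost everywhere on a level set. This is a contradiction. ∎

For the upper bound we construct admissible polynomials as vertices of a polytope. The energy argument in the next proof is the usual uniqueness argument for constrained equilibrium problems; see Reference [18] for their use in Krylov methods.

**Lemma 3.2.** *Let $0<t<1$ and $0<\varepsilon<(1-t)/4$. Almost surely, for all large $n$, there are $n$-admissible polynomials $q_n$ of degree at most $(t/4+\varepsilon)n$ such that every limit $v$ of $(q_n)$ satisfies*

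$$\big\|\nabla v-\tfrac14\nabla U_t\big\|_{L^1(\Omega)}\le C\sqrt\varepsilon. \tag{3.5}$$

*The constant $C$ depends only on $\mu$ and $\Omega$.*

*Proof*

Fix deterministic polynomials $\chi_n$ of degree $\lfloor\varepsilon n\rfloor$, with zeros in $\Omega$, whose zero counting measures divided by $n$ tend to $\varepsilon\mu$. Consider the polyhedron
$$\big\{p:\ \deg p<\lfloor tn/4\rfloor,\quad 1+\operatorname{Re}(\chi_np)(\lambda_i)\ge0\ \text{ for }i\le n\big\}$$
of real dimension $d=2\lfloor tn/4\rfloor$. Every limit $w$ of polynomials of the form $\chi_np$ has $\nu_w\ge\varepsilon\mu$. By (P2), $\nabla w\ne0$ $\mu$-almost everywhere, and the level sets of $w$ are $\mu$-null.

If the polyhedron is unbounded, then some $\chi_np$ is $n$-admissible. If this happened infinitely often, Theorem 2.1 would give a limit with $\nu_w\ge\mu/4$. This is impossible, since $\nu_w(\mathbb C)\le t/4+\varepsilon<1/4$.

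For large $n$ we may therefore minimize a Gaussian linear functional, independent of the eigenvalues, over the polyhedron. The minimizer $p_n$ is almost surely unique and is a vertex. By general position, exactly $d$ constraints are active. Lemma 2.2, applied conditionally on the functional, gives

$$\mu\{1+\operatorname{Re}(\chi_np_n)\le0\}\to t/2\quad\text{almost surely.} \tag{3.6}$$

Divide $1+\chi_np_n$ by $\max_\Omega|\chi_np_n|$, which is at least one because some constraint is active. We obtain $q_n=\beta_n+y_n$ with $0<\beta_n\le1$ and $\max_\Omega|y_n|=1$. Since $y_n$ has a zero in $\Omega$, we have $\frac12\le\max_\Omega|q_n|\le2$.

Let $v$ be a limit of $(q_n)$. Along a further subsequence, $(y_n)$ has a limit $w$, and $n^{-1}\log\beta_n\to l\in[-\infty,0]$. Put $S=\{w>l\}$. Then, $\mu$-almost everywhere:

- on $S$ we have $v=w>l$ and $\nabla v=\nabla w\ne0$;
- off $S$ we have $w<l$, so that $v=l$ and $q_n/\beta_n\to1$ in measure.

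Lemma 2.1 and (3.6) give $\mu(S)=t$. In particular $l$ is finite. Theorem 2.1 and (2.1) now show that
$$\nu_v=\tfrac14\mu|_S+\nu',\qquad \nu'\ge0,\qquad \nu'(\mathbb C)\le\varepsilon .$$

Let $\sigma=\mu|_S-\mu_t$, and let $u(z)=\int\log|z-a|\,d\sigma(a)$. The measure $\sigma$ has total mass zero and $|\sigma|\le\mu$. Hence $|u|\le C_2$ on $\mathbb C$, with $C_2$ depending only on $\mu$.

We have $\int(v-l)\,d\sigma\ge0$, since $\sigma\ge0$ on $S$ and $v=l$ off $S$. We have $\int U_t\,d\sigma\le0$, since $\sigma\le0$ wherever $U_t>0$. By (2.1), the function $4v-U_t$ is, up to a constant, $u$ plus four times a logarithmic potential of $\nu'$. Therefore
$$0\le\int(4v-U_t)\,d\sigma=-\frac1{2\pi}\int_{\mathbb C}|\nabla u|^2+4\int u\,d\nu' .$$
Thus $\|\nabla u\|_2^2\le8\pi C_2\varepsilon$. The gradient of the potential of $\nu'$ has norm $O(\varepsilon)$ in $L^1(\Omega)$. This proves (3.5). ∎

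One such polynomial has negative real part on about half of a region outside $E(\varrho_t)$. Several of them together exclude almost all of the region from the hull.

**Lemma 3.3.** *Let $B$ be a closed disc disjoint from $E(\varrho)$, and suppose that $t_0=\mu(\mathbb C\setminus E(\varrho))<1$. If $\alpha>t_0/4$, then $|B\cap\mathcal H_{n,\lfloor\alpha n\rfloor}|\to0$ almost surely.*

*Proof*

Take $\Omega\supset B$. By (3.1), for $t_0<t<1$ the function $R_t(z)=(z-c)\cdot\nabla U_t(z)$ is positive on $B$, strictly increasing in $t$, and jointly continuous. Given $J$, choose $t_1<\dots<t_J$ in $(t_0,\min(1,4\alpha))$ so close together that $R_{t_J}<2R_{t_1}$ on $B$. Then
$$k\nabla U_{t_i}+l\nabla U_{t_j}\ne0\quad\text{on }B\qquad\text{for }i\ne j\text{ and }k,l\in\{\pm1,\pm2\}.$$

Let $q_n^{(j)}$ be given by Lemma 3.2 for $t_j$, with $\varepsilon$ so small that $t_J/4+\varepsilon\le\alpha$. Put $\vartheta_j=\arg q_n^{(j)}$. For any simultaneous limits $v_j$, (3.5) shows that $k\nabla v_i+l\nabla v_j\ne0$ on $B$ outside a set of area $O(\sqrt\varepsilon)$. The implied constant depends on the $t_j$ but not on $\varepsilon$. Lemma 2.1, applied to $(q_n^{(i)})^k(q_n^{(j)})^l$, gives
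$$\limsup_{n\to\infty}\Big|\int_Be^{\mathbf i(k\vartheta_i+l\vartheta_j)}\Big|=O(\sqrt\varepsilon).$$

The function
$$\varphi(\vartheta)=2\cos\vartheta-\cos2\vartheta=1+2\cos\vartheta\,(1-\cos\vartheta)$$
satisfies $|\varphi|\le3$, and $\varphi\ge1$ when $\cos\vartheta\ge0$. Hence all $\varphi(\vartheta_j)\ge1$ almost everywhere on the hull. It follows that
$$\limsup|B\cap\mathcal H_{n,\lfloor\alpha n\rfloor}|\le\limsup\int_B\Big(\frac1J\sum_j\varphi(\vartheta_j)\Big)^2\le\frac{9|B|}J+O(\sqrt\varepsilon).$$
Let $\varepsilon\to0$ along a sequence, and then let $J\to\infty$. ∎

We can now answer the question posed in the introduction.

**Theorem 3.1.** *Let $\mu$ be elliptical with $f$ Riemann integrable, and let $\tau$ be given by (1.3). Let $A$ be a normal matrix whose $n$ eigenvalues are independent with law $\mu$. Let $s_n$ be the least $s$ for which* GMRES($s$) *converges for every complex initial residual. Then*

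$$\frac{s_n}n\longrightarrow\frac\tau4\qquad\text{in probability.}$$

*Proof*

The lower bound is Lemma 3.1. For the upper bound we must pass from most points of a disc to the origin itself. For $0<\delta<1$ put
$$f_\delta(\varrho)=\sup_{|\varrho'-\varrho|<\delta}f(\varrho')+\delta\,\mathbf 1_{[0,1]}(\varrho),\qquad L=\int_{\mathbb C}f_\delta(|z-c|_*).$$
Let $\tilde\mu$ be the elliptical law with density $f_\delta(|z-c|_*)/L$. Since $f$ is bounded and continuous almost everywhere, $L\to1$ and $\tilde\mu\to\mu$ in total variation as $\delta\to0$.

Choose a closed disc $B\subset\{x:|x|_*<\delta\}$ not containing $c$. Choose $\varrho>\max(0,|c|_*-\delta)$ with $E(\varrho)\cap B=\emptyset$. Then $t_0=\tilde\mu(\mathbb C\setminus E(\varrho))$ is less than one, and $t_0\le\tau+o(1)$ as $\delta\to0$.

Draw $N=\lceil(L+\delta)n\rceil$ independent points from $\tilde\mu$, and denote their hull by $\tilde{\mathcal H}_{N,s}$. For $x\in B$, retain each point $z$ with probability $\rho(z-x)/f_\delta(|z-c|_*)\le1$. The retained points are independent copies of $\lambda_1+x$. Their number is binomial with parameters $N$ and $1/L$, so it is at least $n$ with probability tending to one.

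Hulls commute with translations and increase when points are added. Hence, uniformly in $x\in B$,
$$\mathbb P(0\in\mathcal H_{n,s})\le\mathbb P(x\in\tilde{\mathcal H}_{N,s})+o(1).$$
Take $s=\lfloor(t_0/4+\delta)N\rfloor$ and average over $x\in B$. By Lemma 3.3 and bounded convergence, the right-hand side tends to zero. Thus $\mathbb P(s_n>s)\to0$. Since $s/n\to(t_0/4+\delta)(L+\delta)$, letting $\delta\to0$ completes the proof. ∎

We illustrate the theorem with three uniform laws.

- For the disc $|z-c|\le1$ with $|c|<1$, the smallest restart is asymptotic to $(1-|c|^2)\,n/4$.
- For a circular annulus with the origin in its hole, it is asymptotic to $n/4$.
- For a fixed ellipse centred at the origin, it is asymptotic to $n/4$, however thin the ellipse is. If the ellipse collapses to a real segment, the restart two suffices, because $A^2$ is then positive definite.

## 4. OBSERVATIONS AND REMARKS

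Convergence says nothing about speed, so we also examine the worst-case factor of one cycle. For normal matrices it is [19, 20]
$$\psi_{n,s}=\max_{r_0\ne0}\frac{\|r_s\|}{\|r_0\|}=\min_{\deg p\le s,\ p(0)=1}\ \max_{i\le n}|p(\lambda_i)| .$$
The same number describes $s$ steps of full GMRES. The location of the next threshold is the one suggested by the potential-theoretic approach of Reference [18]. The exponential estimate below the threshold comes from Theorem 2.2.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, for every $\varepsilon>0$ there is $\gamma>0$ such that almost surely, for all large $n$,*

$$\psi_{n,s}\ge1-e^{-\gamma n}\quad\text{if }s\le(\tau-\varepsilon)n,\qquad\qquad \psi_{n,s}\le e^{-\gamma n}\quad\text{if }s\ge(\tau+\varepsilon)n .$$

*Proof*

For the second assertion we may assume that $\tau<1$. Choose $t\in(\tau,\min(1,\tau+\varepsilon))$. Then $U_t(0)>0$ by (3.1). The polynomial
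$$p(z)=\prod_{i\le n,\ \lambda_i\notin E(\varrho_t)}(1-z/\lambda_i)$$
has degree $tn+o(n)$ and vanishes at the eigenvalues outside $E(\varrho_t)$. By the law of large numbers and (P1), $n^{-1}\log|p|\le-U_t(0)+o(1)$ on $E(\varrho_t)$. This proves the second assertion.

For the first assertion we may assume that $t=\tau-\varepsilon>0$, and we use the data of (3.3). Let $I=\{i\le n:\lambda_i\notin E(\varrho_{t'})\}$ and $u_0=\int\log|c-a|\,d\mu_{t'}(a)$. Almost surely, $I$ has $t'n+o(n)$ elements. Moreover, uniformly in $i\in I$ and $z\in E(\varrho_{t'})$,
$$\frac1n\sum_{j\in I\setminus\{i\}}\log|z-\lambda_j|\le u_0+o(1),\qquad \frac1n\sum_{j\in I\setminus\{i\}}\log|\lambda_i-\lambda_j|\ge u_0-o(1).$$
The first inequality follows from (P1) and (3.2). For the second, condition on $\lambda_i$. The terms indexed by $j\le n$, $j\neq i$ (taken as zero for $j\notin I$) are independent, have a uniformly bounded exponential moment, and have mean $u_0+U_{t'}(\lambda_i)\ge u_0$. Chernoff's bound and a union bound over $i$ apply.

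Let $\deg p\le tn$, $p(0)=1$ and $\max_{i\le n}|p(\lambda_i)|=1-\delta<1$. Lagrange interpolation at the nodes indexed by $I$ gives $|p|\le e^{o(n)}$ on $E(\varrho_{t'})$, uniformly in $p$. By the maximum principle, $|p(z_0)|\ge1$ at some $z_0\in\partial E(\varrho')$.

The polynomial $q=1-p/p(z_0)$ vanishes at $z_0$, and $\operatorname{Re}q(\lambda_i)\ge\delta$ for all $i\le n$. By (2.9), the disc $B(z_0,R)$ contains an eigenvalue when $n$ is large. So Theorem 2.2 gives
$$\delta\le M(R)\le e^{-\eta n}M(2R)\le e^{-\eta n+o(n)} .$$
This proves the first assertion. ∎

For $\tau>0$ there are thus three regimes, according to the limit of $s/n$. Each holds with probability tending to one.

| Limit of $s/n$ | Behaviour of GMRES($s$) |
|---|---|
| less than $\tau/4$ | some initial residual stagnates exactly |
| between $\tau/4$ and $\tau$ | every residual converges, but $\psi_{n,s}\ge1-e^{-\gamma n}$ |
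| greater than $\tau$ | each cycle reduces every residual by a factor $e^{-\gamma n}$ or better |

*Remark 1*

The lower bound in Theorem 3.1 holds for every matrix with these eigenvalues, whatever its eigenvectors. This follows from a known inclusion for joint numerical ranges [21]; compare also [22]. We recall a short argument.

The eigenvalues are almost surely distinct, so $A=X\Lambda X^{-1}$. Let $\alpha$ solve (1.2), and minimize
$$\|Xy\|^2-\sum_{\alpha_i>0}\alpha_i\log|y_i|^2$$
over vectors $y$ with the same support as $\alpha$. At a minimizer, $\overline{(X^HXy)_i}\,y_i=\alpha_i$ for all $i$. Hence $z=Xy$ is a unit vector with $z^HA^jz=\sum_i\alpha_i\lambda_i^j=0$ for $1\le j\le s$.

*Remark 2*

If $\mu$ is rotationally invariant about zero, a solution of (1.2) is a quadrature rule for $\mu$ with non-negative weights that is exact on harmonic polynomials of degree at most $s$. Under the assumptions of Theorem 3.1, the threshold for such a rule to exist on independent nodes is therefore $4s+o(s)$ nodes.

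*Remark 3*

Our results concern all complex initial residuals and independent eigenvalues. They do not describe a typical initial residual, nor ensembles with dependent eigenvalues such as Ginibre matrices. For non-elliptical densities, Theorems 2.1 and 2.2 remain valid, but we have not determined the limit of $s_n/n$.

## REFERENCES

1. Saad Y, Schultz MH. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 1986; **7**:856–869.
2. Zítko J. Generalization of convergence conditions for a restarted GMRES. *Numerical Linear Algebra with Applications* 2000; **7**:117–131.
3. Faber V, Joubert W, Knill E, Manteuffel T. Minimal residual method stronger than polynomial preconditioning. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**:707–729.
4. Simoncini V, Szyld DB. New conditions for non-stagnation of minimal residual methods. *Numerische Mathematik* 2008; **109**:477–487.
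5. Wendel JG. A problem in geometric probability. *Mathematica Scandinavica* 1962; **11**:109–111.
6. Wagner U, Welzl E. A continuous analogue of the upper bound theorem. *Discrete and Computational Geometry* 2001; **26**:205–219.
7. Hayakawa S, Lyons T, Oberhauser H. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.
8. Nazarov F, Polterovich L, Sodin M. Sign and area in nodal geometry of Laplace eigenfunctions. *American Journal of Mathematics* 2005; **127**:879–910.
9. Neumayer S, Schäfer M, Ullrich T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
10. Carson E, Liesen J, Strakoš Z. Towards understanding CG and GMRES through examples. arXiv:2211.00953.
11. Chen T, Greenbaum A, Trogdon T. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. arXiv:2303.02042.
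12. Hörmander L. *Notions of Convexity*. Birkhäuser: Boston, 1994.
13. Ambrosio L, Ponce AC, Rodiac R. Critical weak-$L^p$ differentiability of singular integrals. arXiv:1810.03924.
14. Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 1989; **36**:929–965.
15. Garatti S, Campi MC. Risk and complexity in scenario optimization. *Mathematical Programming* 2022; **191**:243–279.
16. Caffarelli L, Salazar J. Solutions of fully nonlinear elliptic equations with patches of zero gradient: existence, regularity and convexity of level curves. *Transactions of the American Mathematical Society* 2002; **354**:3095–3115.
17. Gilbarg D, Trudinger NS. *Elliptic Partial Differential Equations of Second Order* (2nd edn). Springer: Berlin, 1983.
18. Beckermann B, Kuijlaars ABJ. Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis* 2001; **39**:300–329.
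19. Greenbaum A, Gurvits L. Max-min properties of matrix factor norms. *SIAM Journal on Scientific Computing* 1994; **15**:348–358.
20. Joubert W. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM Journal on Scientific Computing* 1994; **15**:427–439.
21. Wrobel V. Joint spectra and joint numerical ranges for pairwise commuting operators in Banach spaces. *Glasgow Mathematical Journal* 1988; **30**:145–153.
22. Zavorin I, O'Leary DP, Elman H. Complete stagnation of GMRES. *Linear Algebra and its Applications* 2003; **367**:165–183.
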